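# Regret to the Best vs. Regret to the Average: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the general lower bound of Even-Dar, Kearns, Mansour, and Wortman for bicriteria regret minimization. Their theorem says that a guarantee of $O(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average of the experts, and that a guarantee of $\sqrt{T\log T}/10$ still forces $\Omega(T^{0.02})$. The original proof rests on six lemmas, and the shorter random-walk proof rests on a lower bound for binomial tails. Our proof uses one deterministic threshold rule, one telescoping sum, and the inequality $1+x\le e^x$. It applies directly to any number of experts and any fixed distribution over them, and it improves the original constants. The idea is to keep the algorithm from ever outperforming a gambler who stakes a fixed fraction of his capital.

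## 1 Introduction

It has long been known that an online algorithm can stay within $O(\sqrt{T\log N})$ of the best of $N$ experts over $T$ trials. Matching the *average* of the experts is easier still, since uniform weights do so exactly. Even-Dar, Kearns, Mansour, and Wortman [1] discovered that these two goals conflict. Their main lower bound (Theorem 6 of [1]) shows that, even for two experts, regret $O(\sqrt T)$ to the best rules out regret $o(\sqrt T)$ to the average.

In this paper we prove both parts of that theorem by an elementary argument that relies on no outside result. Figure 1 compares the resulting bounds with the original ones.

Why should the two goals conflict? Think of the extra weight that an algorithm puts on expert 1, beyond the weight given by the average, as a bet on that expert. Compare the algorithm with a gambler who always bets a fraction $\eta$ of his capital on expert 1. An adversary can let expert 1 win whenever the algorithm bets no more than the gambler, and lose otherwise. The algorithm then earns no more than the gambler at any step.

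A win and a loss, in either order and however far apart, multiply the gambler's capital by $1-\eta^2$. So unless expert 1 builds a large lead, the gambler loses money, and the algorithm falls behind the average. If expert 1 does build a large lead, a gambler who started with little capital has won little, and the algorithm falls behind expert 1.

| *Regret to Best at Most:* | *Lower Bound on Regret to Average in [1]:* | *Lower Bound Proved Here:* |
|---|---|---|
| $\alpha\sqrt T$ | $0.115\,\alpha\,2^{-48\alpha^2}\sqrt T$, for $T>(150\alpha)^2$ | $(\alpha/6)\,e^{-31\alpha^2}\sqrt T$, for $T\ge(30\alpha)^2$ |
| $\sqrt{T\log T}/10$ | $\Omega(T^{0.02})$ | $\Omega(T^{0.32})$ |

**Fig. 1.** The original and new bounds. Since $e^{31}<2^{48}$, the new bound in the first row is larger for every $\alpha>0$.

**Related Work:** The trade-off itself is now well understood, and our contribution is the proof. Cover [2] characterized the achievable payoffs in binary prediction through their expectation on a random sequence. Kapralov and Panigrahy [3] determined the trade-off up to constant factors. Sharper results for related trade-offs were obtained by Andoni and Panigrahy [4], Koolen [5], and Zhang and Ramdas [6]. The simplest earlier route to the lower bound that we know combines a random sequence with a binomial tail estimate. Streeter and McMahan [7, Section 5] give this argument for unconstrained online optimization, and we compare it with ours in Section 3.2.

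Our construction borrows three ideas. The adversary of [1] already decides by a threshold test, and already finishes by giving all experts equal gains. The fixed-fraction gambler is Kelly's [8], and the same product yields regret *upper* bounds in Prod [9] and $(A,B)$-Prod [10]. Deriving a deterministic adversary from an auxiliary betting strategy is a technique of game-theoretic probability [11, 12], where Horikoshi and Takemura [13] also used betting strategies to force deviations of order $\sqrt T$. What we have not found in earlier work is the observation that the fixed-fraction bet, used as the threshold and stopped at a fixed lead, gives the whole lower bound.

## 2 Preliminaries

We use the model of [1]. There are $N\ge2$ experts and a horizon $T$, which the algorithm may know. At time $t$, an algorithm $A$ chooses a distribution $p_t$ over the experts as a function of the earlier gains. Expert $i$ then gains $g_{i,t}\in[0,1]$. For a fixed distribution $D$ over the experts, write

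$$G_i=\sum_{t=1}^T g_{i,t},\qquad G_A=\sum_{t=1}^T\sum_{i=1}^N p_{i,t}\,g_{i,t},\qquad G_D=\sum_{i=1}^N D(i)\,G_i .$$

The average is the case of uniform $D$. For a randomized algorithm, take $p_t$ to be its expected weight vector, so that $G_A$ is its expected gain.

As in [1], regrets are never counted as less than 1. Thus the regret to the best expert is $\max\{\max_i G_i-G_A,\,1\}$, and the regret to $D$ is $\max\{G_D-G_A,\,1\}$. Let $R$ and $B$, respectively, be the maxima of these two regrets over the finitely many sequences of length $T$ with gains in $\{0,1\}$. Restricting to such sequences only strengthens the lower bound. We write $\log$ for the base 2 logarithm and $\ln$ for the natural logarithm.

## 3 The Lower Bound via Fixed-Fraction Betting

We now state the theorem, for an arbitrary distribution $D$ and with explicit constants.

**Theorem 1.** *The following hold for every $N\ge2$, every distribution $D$, and every algorithm $A$.*

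*(a) Let $\alpha>0$ and $T\ge(30\alpha)^2$. If $R\le\alpha\sqrt T$, then $B\ge(\alpha/6)\,e^{-31\alpha^2}\sqrt T$.*

*(b) Let $\alpha'>0$ and $0<\epsilon<1/2-12\alpha'^2/\ln2$. There is a constant $\beta'>0$, depending only on $\alpha'$ and $\epsilon$, such that for every $T$, if $R\le\alpha'\sqrt{T\log T}$, then $B\ge\beta'T^\epsilon$. In particular, for $\alpha'=1/10$ we may take $\epsilon=0.32$.*

Taking $D$ uniform gives Theorem 6 of [1].¹ Since the maxima defining $R$ and $B$ are attained, we also obtain the single-sequence form stated there: on some sequence, either the regret to the best exceeds the given limit, or the regret to $D$ is at least the given bound.

The proof builds one sequence of gains, on which the algorithm does no better than the gambler. This gives one inequality relating $R$ and $B$, and both parts of the theorem follow by substitution.

> ¹ The paragraph after Theorem 6 in [1] writes $\alpha'>1/10$, whereas the theorem and its proof concern $\alpha'\le1/10$. The claim cannot hold for all large $\alpha'$, because for $N=2$ regret $O(\sqrt{T\log T})$ to the best is compatible with constant regret to the average [3, 10]. Part (b) covers every $\alpha'\le0.169$.

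### 3.1 Proof of Theorem 1

Relabel the experts so that $D(1)\le1/2$. Figure 2 shows how the sequence is built. The variable $K$ is the gambler's capital, $u$ and $d$ count the up and down steps, and play is frozen once the lead $u-d$ of expert 1 reaches $h$.

```
BuildSequence(A, D, h, η, c)
u = d = 0;  K = c
for t = 1 : T do
    if u − d = h then                            (idle step)
        every expert gains 0
    else if p_{1,t} − D(1) ≤ ηK then             (up step)
        expert 1 gains 1, all others gain 0
        u = u + 1;  K = (1 + η)K
    else                                         (down step)
        expert 1 gains 0, all others gain 1
        d = d + 1;  K = (1 − η)K
    end
end
```

**Fig. 2.** The adversary, which compares the algorithm's bet $p_{1,t}-D(1)$ with the gambler's bet $\eta K$.

**Lemma 1.** *For every integer $h$ with $1\le h\le T/9$,*

$$B\ \ge\ \frac13\left(\frac h2-R\right)e^{-3h^2/T}.$$

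*Proof.* Let $z=h^2/T$, and run the procedure with $\eta=3h/T\le1/3$ and $c=B/(1-e^{-z})$.

On an up step, the gain of $A$ minus the gain of $D$ is $p_{1,t}-D(1)\le\eta K$. On a down step it is $D(1)-p_{1,t}<-\eta K$, and on an idle step it is $0$. In each case it is at most the change in $K$. Summing over all steps, and using $u-d\le h$ and $1+x\le e^x$, we get

$$c+G_A-G_D\ \le\ c\,(1+\eta)^u(1-\eta)^d\ =\ c\,(1+\eta)^{u-d}(1-\eta^2)^d\ \le\ c\,e^{3z-\eta^2d}.\tag{1}$$

Suppose the lead never reaches $h$. Then $u+d=T$ and $u-d<h$, so $d>(T-h)/2\ge4T/9$, and hence $\eta^2d>4z$. Now (1) gives $G_D-G_A>c(1-e^{-z})=B$, contrary to the definition of $B$.

The sequence therefore ends with $u-d=h$, so that $G_1-G_D=(1-D(1))h\ge h/2$. Since $G_A\ge G_1-R$, applying (1) again gives

$$\frac h2-R\ \le\ G_A-G_D\ \le\ c\,(e^{3z}-1)\ =\ B\,(e^z+e^{2z}+e^{3z})\ \le\ 3Be^{3z}.\qquad\square$$

It remains to choose $h$.

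*Proof (Theorem 1).* (a) Let $r=\alpha\sqrt T$, so that $R\le r\le T/30$. If $r\le6$, the claim follows from $B\ge1$. Otherwise take $h=\lceil3r\rceil\le19r/6<T/9$. Then $h/2-R\ge r/2$ and $3h^2/T\le3(19/6)^2\alpha^2<31\alpha^2$. Lemma 1 gives $B\ge(r/6)e^{-31\alpha^2}$.

(b) Take $h=\lceil2\alpha'\sqrt{T\log T}+\sqrt T\,\rceil$, which is at most $T/9$ for large $T$. Then $h/2-R\ge\sqrt T/2$ and $3h^2/T=(12\alpha'^2+o(1))\log T$. Lemma 1 gives

$$B\ \ge\ T^{\,1/2-12\alpha'^2/\ln2-o(1)},$$

which is at least $T^\epsilon$ for all $T$ beyond some $T_0=T_0(\alpha',\epsilon)\ge1$. Since $B\ge1$ always, $\beta'=T_0^{-\epsilon}$ works for every $T$. Finally, $1/2-0.12/\ln2>0.326$. $\square$

### 3.2 Comparison with Earlier Proofs

The adversary of [1] tests the increments of the algorithm's weights against a function of the current lead. Its analysis reduces to "compliant" and then to "monotone" algorithms, divides time into segments, pairs up steps with down steps, and balances gains against losses across the segments. Our threshold $\eta K$ depends on the number of down steps as well as on the lead, which makes the sum telescope for every algorithm. All of the remaining bookkeeping reduces to the identity in the middle of (1).

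The random-walk proof, for two experts and uniform $D$, gives a gain of 1 to a uniformly random expert at each step. Let $S=G_1-G_2$. The variable $B+G_A-G_D$ is nonnegative, has mean $B$, and is at least $|S|/2-R$. Markov's inequality therefore gives

$$B\ \ge\ \left(\frac h2-R\right)\Pr\big[\,|S|\ge h\,\big].\tag{2}$$

This step is short, but it leaves the main estimate to be proved, namely a *lower* bound on the binomial tail. The central limit theorem handles fixed $\alpha$ and unspecified large $T$. The explicit range of $T$ and the $\sqrt{T\log T}/10$ regime need a quantitative bound with a controlled constant in the exponent. Such bounds come from a separate argument, using for example Stirling's formula, a Berry–Esseen estimate, a decomposition into blocks, or a change of measure.

Lemma 1 is inequality (2) with the explicit quantity $e^{-3h^2/T}/3$ already in place of the probability. Its proof thus replaces both the averaging step and the tail estimate. It also produces the bad sequence online, with a constant number of arithmetic operations per decision. The price is that the constant 3 in the exponent is not optimal. Sharp binomial estimates give $1/2+o(1)$ when $\sqrt T\ll h\ll T$, but the theorem of [1] does not need that precision.
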